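# Worst-Case Correlations for Concave Points of the Multivariate Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Concave points of a distribution function were introduced to certify the convexity of partial sample average approximations of chance constrained problems. In this paper, we ask which correlation matrix is the worst one for the concave points of the $d$-variate standard normal distribution. Among nonnegative correlations, we prove that independence is exactly the worst case: every concave point of the independent distribution is a concave point of all the others. The same comparison holds for every positive power of the distribution function. When negative correlations are allowed, the comparison of concave points fails for every $d\ge2$. However, for points whose coordinates are at least 2, it is restored by adding $81(\log z_i)^2/z_i^3$ to each coordinate $z_i$. Consequently, at the smallest diagonal point that is concave for all correlation matrices, the expected number of violated constraints tends to one as $d\to\infty$.

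## 1 Introduction

We study the distribution function

$$F_\Sigma(z):=\mathbb P\{\xi_i\le z_i,\ i=1,\dots,d\},\qquad z\in\mathbb R^d, \tag{1}$$

where $\xi$ is a centered normal vector with unit variances and a possibly singular correlation matrix $\Sigma=(\rho_{ij})$. Following Cheng, Gicquel and Lisser [5], we call $z^*$ a *concave point* of $F_\Sigma$ if $F_\Sigma$ is concave on $\{z:z\ge z^*\}$. The univariate standard normal density and distribution function are denoted by $\varphi$ and $\Phi$, and $\mathbf e$ is the all-ones vector.

Concave points arise in the partial sample average approximation (PSAA) of [5], which replaces a chance constraint by an average of conditional probabilities. Log-concavity is not preserved by averaging, so concavity itself is used to obtain a convex problem. The authors of [5] rely on Prékopa's theorem [14] that $\sqrt{d-1}\,\mathbf e$ is a concave point for every $\Sigma$, and they point out the difficulty of finding minimal concave points. Concavity conditions for independent components go back to Miller and Wagner [12] and Bawa [4].

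Two further kinds of results are relevant: concavity inequalities and comparison inequalities. Ehrhard's inequality [7] implies that $F_\Sigma$ is concave where $F_\Sigma\ge1/2$; see [9, 17] for recent uses of this inequality above the median. Gaussian Brunn–Minkowski inequalities give the concavity of a power of order $1/d$ of the measure, for convex sets that contain the origin [11] or are symmetric [8]. On the comparison side, Slepian [16] proved that $F_\Sigma\ge F_I$ when all correlations are nonnegative, and Mulgund [13] recently proved that the regular simplex minimizes $F_\Sigma(t\mathbf e)$ over all $\Sigma$. These comparisons concern the values of $F_\Sigma$. To our knowledge, it has not been asked whether the regions of concavity can be compared as well.

We answer this question in terms of

$$q(t):=\frac{\varphi(t)}{\varphi(t)+t\Phi(t)},\qquad Q(z):=\sum_{i=1}^d q(z_i). \tag{2}$$

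We show that $z$ is a concave point for all matrices with nonnegative entries if and only if $Q(z)\le1$, which is the condition for $\Sigma=I$. For arbitrary correlations, we show that the same condition is asymptotically correct when all the $z_i$ are large. Both results follow from a Hessian inequality, obtained by driving a free and a penalized Ornstein–Uhlenbeck process with the same noise.

Section 2 recalls the known criteria and treats the independent case. Section 3 introduces the coupling, and section 4 contains the comparison theorems. Applications are given in section 5 and numerical values in section 6. The last section concludes.

## 2 Known criteria and the independent case

The following statement is Ehrhard's inequality applied to orthants.

**Theorem 1** [7] *The function $\Phi^{-1}\circ F_\Sigma$ is concave. In particular, $z$ is a concave point of $F_\Sigma$ whenever $F_\Sigma(z)\ge1/2$.*

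For a class of matrices containing $I$, this criterion can certify $z$ uniformly only if $\prod_i\Phi(z_i)\ge1/2$, whichever comparison inequality is used with it. In particular, it requires $\sum_i(1-\Phi(z_i))\le\log2$.

To treat the independent case, let

$$\mu(t):=\frac{\Phi(t)}{\varphi(t)}=\int_0^\infty e^{ts-s^2/2}\,ds .$$

Then $\mu'=1+t\mu=1/q$ and $(\mu'\varphi)'=\mu\varphi$. The Cauchy–Schwarz inequality gives $(\log\mu)''>0$. Below, $\partial_v$ is the derivative with respect to $z$ in the direction $v$.

**Lemma 1** *The function $q$ is positive, strictly decreasing and convex. Moreover, if $r>0$ and $Q(z)>1/r$, then $F_I^r$ is not concave on $z+\mathbb R^d_+$.*

*Proof.* The integral formula shows that $\mu'$ and $\mu''$ are positive. A random variable $T>0$ with density proportional to $se^{ts-s^2/2}$ is log-concave. It therefore has an increasing failure rate, and $\mathbb ET^2\le2(\mathbb ET)^2$ [3]. This reads $\mu'\mu'''\le2(\mu'')^2$, that is, $q''\ge0$.

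Next, take $v_i=\mu(z_i)/\mu'(z_i)>0$. Since $(\log\Phi)'=1/\mu$, we have

$$\partial_v\log F_I(z)=Q(z),\qquad \partial_v^2\log F_I(z)=-Q(z). \tag{3}$$

Hence $\partial_v^2F_I^r=rF_I^rQ(rQ-1)>0$ at $z$. $\square$

## 3 Penalized Ornstein–Uhlenbeck coupling

We first replace the constraints in (1) by smooth penalties. Choose unit vectors $a_i\in\mathbb R^d$ with $\langle a_i,a_j\rangle=\rho_{ij}$, and let $\gamma$ be the standard Gaussian measure. Fix a smooth function $u$ that vanishes on $(-\infty,0]$ and whose second derivative is nondecreasing, positive on $(0,\infty)$ and constant on $[1,\infty)$. Put $u_k(s)=u(ks)$ and $c_0=\int_0^\infty e^{-u}$. Then

$$0\le u_k'(s)\le su_k''(s),\qquad \int_0^\infty u_k'e^{-u_k}=1,\qquad \int_0^\infty su_k'e^{-u_k}\,ds=\int_0^\infty e^{-u_k}=\frac{c_0}k. \tag{4}$$

For $z\in\mathbb R^d$, let

$$V(x)=\sum_i u_k(\langle a_i,x\rangle-z_i),\qquad F_k(z)=\int e^{-V}d\gamma,\qquad d\nu=\frac{e^{-V}d\gamma}{F_k(z)} .$$

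The functions $F_k$ are smooth, and they decrease pointwise to $F_\Sigma$.

**Definition 1 (Coupling)** Let $B$ be a two-sided Brownian motion in $\mathbb R^d$, and let $G$ and $Y$ be the stationary solutions of

$$dG=-G\,ds+\sqrt2\,dB,\qquad dY=-(Y+\nabla V(Y))\,ds+\sqrt2\,dB .$$

Put $D=G-Y$. We write $G_i,Y_i,D_i$ for the inner products of these vectors with $a_i$, and we define

$$\lambda_i=u_k'(Y_i-z_i),\qquad R_k(z)=\sum_i\mathbb E[(G_i-z_i)\lambda_i].$$

Both drifts are Lipschitz, and two solutions of either equation approach each other at least as fast as $e^{-s}$. The stationary solutions are thus obtained by sending the starting time to $-\infty$. They are functions of the past increments of $B$, are jointly stationary, and have marginal laws $\gamma$ and $\nu$.

The generator of $Y$ is $\mathcal A=\Delta-\langle x+\nabla V,\nabla\rangle$. It is essentially self-adjoint on $C_c^\infty\subset L^2(\nu)$, and its kernel consists of the constants [1, Chapter 3]. In particular, $\mathcal AC_c^\infty$ is dense among the functions of mean zero.

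The process $D$ has $C^1$ paths and satisfies $\dot D=-D+\nabla V(Y)$. Hence

$$\dot D_i=-D_i+\sum_j\rho_{ij}\lambda_j,\qquad D(0)=\int_0^\infty e^{-s}\nabla V(Y(-s))\,ds. \tag{5}$$

Stationarity of $|D|^2$ gives $\mathbb E|D|^2=\sum_i\mathbb E[D_i\lambda_i]$, so that

$$R_k(z)=\mathbb E|D|^2+\sum_i\mathbb E[(Y_i-z_i)\lambda_i]. \tag{6}$$

Let $c(s)=\langle\nabla V,e^{s\mathcal A}\nabla V\rangle_{L^2(\nu)}$, where operators act componentwise. By (5),

$$\mathbb E|D|^2=\int_0^\infty\!\!\int_0^\infty e^{-s-s'}c(|s-s'|)\,ds\,ds'=\int_0^\infty e^{-s}c(s)\,ds=\langle\nabla V,(1-\mathcal A)^{-1}\nabla V\rangle_{L^2(\nu)}.$$

The quadratic form of $1-\mathcal A$ is $\mathcal E(W)=\int(|W|^2+\|\nabla W\|^2)\,d\nu$, where $\|\cdot\|$ is the Frobenius norm. Therefore

$$\mathbb E|D|^2=\sup_{W}\frac{\left(\int\langle\nabla V,W\rangle\,d\nu\right)^2}{\mathcal E(W)}, \tag{7}$$

the supremum being over nonzero smooth vector fields with compact support.

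The next lemma is our main tool. Its first step, formula (8), is a known variational expression for the Hessian of a marginal [2, 6], and the same $L^2$ method underlies [8, 11]. What we add is the link with the coupling, which allows us to estimate the Hessian one constraint at a time.

**Lemma 2** *Let $L=-\log F_k$. For all $z,v\in\mathbb R^d$, we have $\partial_v^2L\ge0$ and*

$$(\partial_vL)^2\le R_k(z)\,\partial_v^2L .$$

*Consequently, let $r>0$ and let $C$ be a convex set such that $\limsup_k\sup_{z\in S}R_k(z)<1/r$ for every compact segment $S\subset C$. Then $F_\Sigma^r$ is concave on the closure of $C$.*

*Proof.* Write $p_i$ and $b_i$ for the values of $u_k'$ and $u_k''$ at $\langle a_i,x\rangle-z_i$, and let $h=\sum_iv_ip_i$. Differentiation gives

$$\partial_vL=-\int h\,d\nu,\qquad \partial_v^2L=\int\sum_ib_iv_i^2\,d\nu-\operatorname{Var}_\nu h .$$

Choose $f_n\in C_c^\infty$ with $-\mathcal Af_n\to h-\int h\,d\nu$ in $L^2(\nu)$. Then

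$$\operatorname{Var}_\nu h=\lim_n\int\left(-2h\mathcal Af_n-(\mathcal Af_n)^2\right)d\nu .$$

Put $W=\nabla f_n$ and $W_i=\langle a_i,W\rangle$. Integration by parts and Bochner's identity yield

$$-\int h\mathcal Af_n\,d\nu=\int\sum_ib_iv_iW_i\,d\nu,\qquad \int(\mathcal Af_n)^2d\nu=\mathcal E(W)+\int\sum_ib_iW_i^2\,d\nu .$$

It follows that

$$\partial_v^2L=\lim_nJ(\nabla f_n),\qquad J(W):=\mathcal E(W)+\int\sum_ib_i(v_i-W_i)^2\,d\nu\ \ge0. \tag{8}$$

Now decompose

$$\int h\,d\nu=\int\langle\nabla V,W\rangle\,d\nu+\int\sum_ip_i(v_i-W_i)\,d\nu .$$

By (7), the square of the first term is at most $\mathbb E|D|^2\,\mathcal E(W)$. By (4), we have $p_i^2\le(\langle a_i,x\rangle-z_i)p_ib_i$. Hence the square of the second term is at most

$$\Big(\sum_i\mathbb E[(Y_i-z_i)\lambda_i]\Big)\int\sum_ib_i(v_i-W_i)^2\,d\nu .$$

The Cauchy–Schwarz inequality and (6) give $(\int h\,d\nu)^2\le R_k(z)J(W)$, and the first assertion follows from (8).

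Finally,

$$\partial_v^2F_k^r=rF_k^r\left(r(\partial_vL)^2-\partial_v^2L\right)\le rF_k^r\,(rR_k-1)\,\partial_v^2L .$$

Thus $F_k^r$ is concave on $S$ for large $k$, and so is its limit $F_\Sigma^r$. Concavity extends to the closure of $C$ because $F_\Sigma$ is continuous. $\square$

The bound is asymptotically exact for a single constraint. We write $q_k(t)$ for $R_k(t)$ when $d=1$.

**Lemma 3** *For every $t\in\mathbb R$, $\ q_k(t)\le q(t)+c_0/(k\Phi(t))$.*

*Proof.* Let $w(x)=e^{-u_k(x-t)}\varphi(x)$, so that $\int w\ge\Phi(t)$. For $W\in C_c^\infty(\mathbb R)$, integration by parts gives

$$\int V'Ww=\int(W'-xW)w=W(t)\varphi(t)+\int_t^\infty(W'-xW)w .$$

Since $(\mu'\varphi)'=\mu\varphi$, we also have

$$W(t)\mu'(t)\varphi(t)=\int_{-\infty}^t(W'\mu'+W\mu)\varphi,\qquad \int_{-\infty}^t(\mu'^2+\mu^2)\varphi=\Phi(t)\mu'(t).$$

Hence $(W(t)\varphi(t))^2\le\Phi(t)q(t)\int_{-\infty}^t(W^2+W'^2)w$. Another application of the Cauchy–Schwarz inequality gives

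$$\Big(\int V'Ww\Big)^2\le\Big(\Phi(t)q(t)+\int_t^\infty(1+x^2)w\Big)\int(W^2+W'^2)w .$$

As $(1+x^2)\varphi(x)\le1/2$, relations (4) and (7) imply $\mathbb ED^2\le q(t)+c_0/(2k\Phi(t))$. By (4), the second term of (6) is also at most $c_0/(2k\Phi(t))$. $\square$

## 4 Main theoretical results

### 4.1 Nonnegative correlations

**Theorem 2** *Assume that $\rho_{ij}\ge0$ for all $i,j$. For every $r>0$, the function $F_\Sigma^r$ is concave on the convex set $\{z:Q(z)\le1/r\}$. In particular, the following statements are equivalent:*

*(a) $z$ is a concave point for every correlation matrix with nonnegative entries;*

*(b) $z$ is a concave point of $F_I$;*

*(c) $Q(z)\le1$.*

The minimal points with property (a) therefore form the surface $Q(z)=1$. The proof uses a pathwise comparison of the kind familiar for reflected processes in an orthant [10].

*Proof.* Fix $i$. The process $B_i=\langle a_i,B\rangle$ is a standard Brownian motion, and it drives the stationary Ornstein–Uhlenbeck process $G_i$. Let $\hat Y_i$ be the stationary solution of

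$$d\hat Y_i=-(\hat Y_i+\hat\lambda_i)\,ds+\sqrt2\,dB_i,\qquad \hat\lambda_i=u_k'(\hat Y_i-z_i).$$

Then $(G_i,\hat Y_i)$ is the coupling of Definition 1 for the $i$-th constraint alone. Thus $\mathbb E[(G_i-z_i)\hat\lambda_i]=q_k(z_i)$, and $\hat Y_i\le G_i$ by (5).

The difference $Z=Y_i-\hat Y_i$ satisfies

$$\dot Z=-Z-(\lambda_i-\hat\lambda_i)-\sum_{j\ne i}\rho_{ij}\lambda_j .$$

Since $u_k'$ is nondecreasing and $\rho_{ij}\lambda_j\ge0$, we have $\dot Z\le-Z$ whenever $Z>0$. Therefore $Z_+(s)\le e^{-s}Z_+(0)$ for $s\ge0$, and stationarity forces $Z\le0$ almost surely. It follows that $0\le\lambda_i\le\hat\lambda_i$. Both quantities vanish when $G_i\le z_i$, so that

$$(G_i-z_i)\lambda_i\le(G_i-z_i)\hat\lambda_i .$$

Taking expectations, summing over $i$ and using Lemma 3, we obtain

$$R_k(z)\le Q(z)+\frac{c_0}k\sum_i\frac1{\Phi(z_i)} .$$

By Lemma 1, the set $\{Q<1/r\}$ is convex and its closure is $\{Q\le1/r\}$. Lemma 2 gives the first assertion. Since $q$ is decreasing, (c) implies (a). Clearly (a) implies (b), and (b) implies (c) by Lemma 1. $\square$

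### 4.2 Arbitrary correlations

We first show that the sign assumption is needed at every minimal point.

**Lemma 4** *Let $d\ge2$ and $Q(z)=1$. Let $\Sigma(\rho)$ have $\rho_{12}=\rho_{21}=\rho$ and no other nonzero entries off the diagonal. For all $\rho<0$ close enough to zero, $z$ is not a concave point of $F_{\Sigma(\rho)}$.*

*Proof.* Take $v>0$ as in Lemma 1. By (3), $\partial_v^2F_I(z)=0$. The function $F_{\Sigma(\rho)}$ is smooth in $(\rho,z)$, and its derivative in $\rho$ at zero is

$$P=\partial_1\partial_2F_I=\frac{F_I}{\mu(z_1)\mu(z_2)} .$$

Using (3) again, we find $\partial_v\log P=-1$ and $\partial_v^2\log P=-1-\sum_{i=1}^2v_i^2(\log\mu)''(z_i)<-1$. Thus $\partial_v^2P(z)<0$, and

$$\partial_v^2F_{\Sigma(\rho)}(z)=\rho\,\partial_v^2P(z)+O(\rho^2)>0$$

for small negative $\rho$. $\square$

Nevertheless, the loss is of lower order, uniformly in $d$ and $\Sigma$. For $t\ge2$, define

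$$\psi(t):=\frac{\varphi(t)}t\left(1+\frac{80\log^2t}{t^2}\right).$$

Both $\psi/\varphi$ and $\psi$ are strictly decreasing, and $\psi(t)\sim q(t)\sim1-\Phi(t)$ as $t\to\infty$.

**Theorem 3** *If $z_i\ge2$ for all $i$ and $\sum_i\psi(z_i)\le1$, then $z$ is a concave point of $F_\Sigma$ for every correlation matrix $\Sigma$.*

The pathwise comparison is no longer available, because the penalty of one constraint can push $Y$ towards another. We control these pushes by showing that two negatively correlated constraints are rarely close to active at the same time.

*Proof.* Since $F_\Sigma(z)$ is continuous in $\Sigma$, we may assume that $\Sigma$ is nonsingular. Let $S$ be a compact segment in the open orthant above the given point, and let $z$ now range over $S$. Then $\max_S\sum_i\psi(z_i)<1$. By Lemma 2, it suffices to prove, for each $i$, that

$$\mathbb E[(G_i-z_i)\lambda_i]\le\psi(z_i)+o(1). \tag{9}$$

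Here and below, $o(1)$ and $O(\cdot)$ refer to $k\to\infty$, uniformly on $S$.

Šidák's inequality [15] states that $\mathbb P\{|\xi_j|\le z_j\ \forall j\}\ge\prod_j\mathbb P\{|\xi_j|\le z_j\}$. The numbers $1-\Phi(z_j)\le\varphi(z_j)/z_j$ have sum at most one, and each is below $0.023$. Hence

$$F_k(z)\ge F_\Sigma(z)\ge e^{-2.05}>1/8,\qquad\text{so that}\qquad \nu\le8e^{-V}\gamma. \tag{10}$$

Fix $i$, put $t=z_i$, and drop the index from $G_i,Y_i,D_i,\lambda_i$. By (4) and (10), $\mathbb E[(Y-t)\lambda]=O(1/k)$, so we only need to bound $\mathbb E[D\lambda]$. By (5),

$$\dot D\ge\lambda-D-\Lambda,\qquad \Lambda:=\sum_{j:\rho_{ij}<0}|\rho_{ij}|\lambda_j. \tag{11}$$

*Step 1: a test function.* For $y\in\mathbb R$ and $w>0$, set

$$\varepsilon_y=\frac{e^{y/2}}{t^2},\qquad K_y(w)=\big((1+\varepsilon_y)w-\varepsilon_y\big)_+,\qquad M=D_+\,K_{tD}\big(e^{t(Y-t)}\big).$$

We have $M\le D_+(1+e^{tD/2})e^{t(Y-t)}$. Since $D=G-Y$, it follows from (10) that each moment of $M$ and of $D$ is bounded uniformly in $k$ and $z\in S$. We claim that

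$$\mathbb E[D\lambda]\le\mathbb E[M\lambda]\le\frac{\varphi(t)}t\Big(1+\frac4{t^2}\Big)+\mathbb E[MD]+\mathbb E[M\Lambda]. \tag{12}$$

The first inequality holds because $\lambda>0$ implies $Y>t$, and $K_y(w)\ge1$ for $w\ge1$.

For the second, temporarily replace the positive part in $K_y$ by the smooth convex function $x\mapsto\alpha\log(1+e^{x/\alpha})$, where $\alpha>0$. Let $\chi$ be continuous and compactly supported, with $0\le\chi(y)\le y_+$. Define

$$n_y(g)=K_y\big(e^{t(g-t)-y}\big),\qquad \Theta(g,\delta)=\frac1{t^2}\int_{t\delta}^\infty\chi(y)n_y(g)\,dy .$$

The function $\Theta$ is $C^2$ in $g$ and $C^1$ in $\delta$. It is bounded by a multiple of $1+e^{2tg}$, and so are these derivatives. Moreover,

$$\Theta_\delta(G,D)=-t^{-1}\chi(tD)K_{tD}\big(e^{t(Y-t)}\big)\le0 .$$

Itô's formula, stationarity and (11) give

$$\mathbb E[-\Theta_\delta\,(\lambda-D-\Lambda)]\le\mathbb E[\Theta_{gg}-G\Theta_g]\le\frac1{t^2}\int_0^\infty y\int_{\mathbb R}\big((n_y'\varphi)'\big)_+\,dg\,dy, \tag{13}$$

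where we used $(n_y''-gn_y')\varphi=(n_y'\varphi)'$. Now

$$n_y'(g)\varphi(g)=t\varphi(t)e^{-y}\,A(g)\,e^{-(g-t)^2/2},\qquad A(g):=K_y'\big(e^{t(g-t)-y}\big),$$

and $A$ is nondecreasing with values in $[0,1+\varepsilon_y]$. On $(-\infty,t]$, the product $A(g)e^{-(g-t)^2/2}$ increases from $0$ to $A(t)$. On $[t,\infty)$, its derivative is at most $A'$. Its total positive variation is therefore at most $1+\varepsilon_y$, and the right-hand side of (13) is at most

$$\frac{\varphi(t)}t\int_0^\infty ye^{-y}(1+\varepsilon_y)\,dy=\frac{\varphi(t)}t\Big(1+\frac4{t^2}\Big).$$

Letting $\alpha\downarrow0$ and then $\chi(y)\uparrow y_+$ proves (12), by dominated convergence.

*Step 2: the event $Y>t$.* By (4) and (10), $\mathbb P\{Y>t\}=O(1/k)$. For $j\ne i$, the standard bivariate normal density $\varphi_\rho$ with correlation $\rho=\rho_{ij}$ is bounded. Hence

$$\mathbb E[\lambda_j^{3/2};Y>t]\le8\|\varphi_\rho\|_\infty\int_0^\infty(u_k')^{3/2}e^{-u_k}\int_0^\infty e^{-u_k}=O(k^{-1/2}).$$

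By Hölder's inequality, this event contributes $o(1)$ to the last two terms of (12).

On the complementary event, put $\theta=t(t-Y)\ge0$ and $U(y)=\log(1+t^2e^{-y/2})$. The definition of $K_y$ gives

$$M\le D_+\,e^{-\theta}\,\mathbb I(\theta<U(tD)). \tag{14}$$

*Step 3: the term $MD$.* Let $y=tD$ and $\zeta=t(G-t)=y-\theta$. If $Y\le t$ and $M>0$, then $y>0$, $y\ge\zeta>-U(0)$ and $MD\le t^{-2}y^2e^{-y}e^{\zeta}$. The last expression is at most $4t^{-2}e^{\zeta-2}$, and it is at most $t^{-2}\zeta^2$ when $\zeta>2$. The density of $\zeta$ is bounded by $t^{-1}\varphi(t)e^{-\zeta}$. Therefore

$$\mathbb E[MD;Y\le t]\le\frac{\varphi(t)}{t^3}\cdot\frac{4(U(0)+2)+10}{e^2}\le\frac{\varphi(t)}{t^3}\big(\log(1+t^2)+3\big). \tag{15}$$

*Step 4: the term $M\Lambda$.* Since $U$ is decreasing, (14) implies

$$M\le\frac{e^{-\theta}}t\int_0^\infty\mathbb I(\theta<U(y))\,dy\qquad\text{on }\{Y\le t\}. \tag{16}$$

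The right-hand side depends on $Y$ alone. It vanishes unless $Y>t-U(0)/t$, and $t-U(0)/t\ge0.59\,t$ for $t\ge2$.

Let $\rho=\rho_{ij}<0$ and $\kappa=\rho^2/(1-\rho^2)$. For $x>0$ and $x'\ge2$,

$$\frac{\varphi_\rho(x,x')}{\varphi(x)\varphi(x')}\le\sqrt{1+\kappa}\;e^{-\kappa(x^2+x'^2)/2}\,e^{-|\rho|xx'}\le e^{-|\rho|xx'} .$$

We also have $|\rho|e^{-|\rho|xx'}\le1/(exx')$. Thus, for $x=t-\theta/t\ge0.59\,t$ and $x'\ge z_j$,

$$|\rho|\,\varphi_\rho(x,x')\le\frac{\varphi(t)e^{\theta}}{1.6\,t}\cdot\frac{\varphi(z_j)}{z_j}. \tag{17}$$

By (10), the pair $(Y_i,Y_j)$ has density at most $8\varphi_\rho(x,x')e^{-u_k(x'-z_j)}$. We combine (16) and (17), integrate in $x'$ using (4), and substitute $|dx|=d\theta/t$. This yields

$$\mathbb E[M\Lambda;Y\le t]\le\frac{5\varphi(t)}{t^3}\Big(\sum_j\frac{\varphi(z_j)}{z_j}\Big)\int_0^\infty U(y)\,dy .$$

The sum is at most one. With $y_0=4\log t$, we have $U(y)\le(y_0-y)_+/2+e^{-|y-y_0|/2}$, so the integral is at most $4\log^2t+4$.

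Together with (12) and (15), this gives

$$\mathbb E[D\lambda]\le\frac{\varphi(t)}t\left(1+\frac{27+\log(1+t^2)+20\log^2t}{t^2}\right)+o(1).$$

The function $60\log^2t-27-\log(1+t^2)$ is positive at $t=2$ and increasing thereafter. This proves (9). $\square$

Let $\tau_d$ be the root of $d\,q(t)=1$, that is, of $t\Phi(t)=(d-1)\varphi(t)$. Let $\tau_d^*$ be the smallest $t$ such that $t\mathbf e$ is a concave point for every $d\times d$ correlation matrix. This minimum is attained because each set of concave points is closed.

**Corollary 1** *Let $z\ge2\mathbf e$ be a concave point of $F_I$. Then the point with coordinates $z_i+81(\log z_i)^2/z_i^3$ is a concave point of every $F_\Sigma$. In particular, for $d\ge38$,*

$$\tau_d<\tau_d^*\le\tau_d+\frac{81\log^2\tau_d}{\tau_d^3}, \tag{18}$$

*and $d\,(1-\Phi(\tau_d^*))\to1$ as $d\to\infty$.*

*Proof.* Let $t\ge2$ and $\epsilon=81t^{-3}\log^2t$. Since $\psi/\varphi$ decreases and $t\varphi(t)\le\log^2t$,

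$$\psi(t+\epsilon)\le\psi(t)e^{-t\epsilon}\le\frac{\varphi(t)}te^{-t^{-2}\log^2t}\le\frac{\varphi(t)}{t+\varphi(t)}\le q(t).$$

The first assertion now follows from Lemma 1 and Theorem 3. Since $1/q(2)<38$, we have $\tau_d>2$ for $d\ge38$, which gives the upper bound in (18). The lower bound follows from Lemma 4. Finally, $\tau_d\to\infty$ and $d(1-\Phi(\tau_d))\to1$. By (18), $\tau_d(\tau_d^*-\tau_d)\to0$, so the two tail probabilities are asymptotically equal. $\square$

## 5 Chance constraints and Gaussian maxima

Consider the constraint $\mathbb P\{g_j(x,\omega)\ge\xi_j,\ j=1,\dots,d\}\ge1-\eta$, where $\xi$ is as in (1) and is independent of $\omega$. Other means and positive variances can be absorbed into the $g_j$. Given samples $\omega^1,\dots,\omega^N$, write $g^l(x)=(g_j(x,\omega^l))_{j\le d}$. We add one family of constraints to the PSAA problem of [5]:

$$\min_{x\in X}\quad f(x) \tag{19a}$$
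$$s.t.\quad \frac1N\sum_{l=1}^NF_\Sigma(g^l(x))\ge1-\eta \tag{19b}$$
$$Q(g^l(x))\le1,\quad l=1,\dots,N. \tag{19c}$$

**Corollary 2** *Assume that $X$ and $f$ are convex, that each $g_j$ is concave in $x$, and that $\Sigma$ has nonnegative entries. Then (19) is a convex problem. It is a restriction of the PSAA problem, and the two have the same optimal value if some optimal PSAA solution satisfies (19c).*

*Proof.* Since $q$ is convex and decreasing, (19c) defines a convex set. By Theorem 2 and the monotonicity of $F_\Sigma$, each $F_\Sigma\circ g^l$ is concave on this set, as in [5, Theorem 3]. The other assertions are immediate. $\square$

Constraints (19c) involve neither $\Sigma$ nor a multivariate integral. The sign assumption holds, for instance, when the right-hand sides are nonnegative combinations of independent normal demands.

The distribution function of $\max_i\xi_i$ is $F_\Sigma(t\mathbf e)$, and $\tau_d$ is the mode of this maximum when $\Sigma=I$. Restricting Theorem 2 to the diagonal gives an analogue of Slepian's inequality for modes.

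**Corollary 3** *The maximum of $d$ nonnegatively correlated, jointly normal standard variables has a nonincreasing density to the right of the mode of the maximum of $d$ independent ones.*

## 6 Numerical values

Table 1 compares three diagonal concave points that are valid for all nonnegative correlations. The last column is optimal by Theorem 2. Most of the gap to Prékopa's value is already closed by the inequalities of Ehrhard and Slepian. The remaining gap is small in the threshold but does not vanish in probability: the value of $F_I$ is $1/2$ in the third column, whereas it tends to $1/e$ in the fourth.

**Table 1** Diagonal concave points for nonnegative correlations

| $d$ | Prékopa: $\sqrt{d-1}$ | Ehrhard and Slepian: $\Phi^{-1}(2^{-1/d})$ | Theorem 2: $\tau_d$ |
|---|---|---|---|
| 2 | 1.000 | 0.545 | 0.506 |
| 10 | 3.000 | 1.499 | 1.420 |
| 100 | 9.950 | 2.462 | 2.375 |
| 1000 | 31.607 | 3.198 | 3.115 |

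The constant in Theorem 3 has not been optimized, and that theorem improves on Theorem 1 only in very large dimension. Its role is to identify the sharp asymptotic threshold. For a particular strongly correlated matrix, Theorem 1 can also give smaller concave points than Theorem 2.

## 7 Conclusions

We have compared the regions of concavity of normal distribution functions with different correlations. Among nonnegative correlations, independence is exactly the worst case, for every positive power of the distribution function. This determines all minimal concave points common to that class. With arbitrary correlations and $d\ge2$, independence is no longer the worst case, but it still determines the diagonal threshold asymptotically. The exact value of $\tau_d^*$ and the minimal concave points of a general individual matrix are not determined here.
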